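\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Optimal junta approximation of norms and convex functions via a matrix logarithmic Sobolev inequality}
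\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Gaussian measure, every norm on $\R^d$ is close to a norm of $k$ linear features, where $k$ does not grow with $d$. We determine how large $k$ has to be: relative error $\eps$ with probability $1-\delta$ takes $k=\delta^{-\Theta(1/\eps)}$ features in the worst case. For $\delta=\eps$, this lowers the best known bound on $\ln k$ from $O(\eps^{-4}\ln(1/\eps))$ to the optimal $O(\eps^{-1}\ln(1/\eps))$. We also show that any Lipschitz convex function is approximated on its $k$-dimensional active subspace to within $\eps$ times the Gaussian width of its gradients, outside a set of measure $O(k^{-c\eps})$. No spectral decay is assumed, and a subspace with this property can be learned from $k$ gradient evaluations or from polynomially many noisy labels. The main tool is a new logarithmic Sobolev inequality for the von Neumann entropy, in which the dimension is replaced by the nuclear norm of a Jacobian.
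\end{abstract}

\section{Introduction}

Many learning problems in high dimension become tractable when the target function depends on only a few linear combinations of its inputs. Such a function is called a \emph{multi-index model}, or a \emph{$k$-junta} if $k$ combinations suffice. This structure is usually assumed. For convex functions of a standard Gaussian vector $X\in\R^d$ it holds automatically, up to a small error, and our goal is to find the exact trade-off between that error and $k$.

The basic case is that of a norm $f$. A \emph{$k$-junta norm} is the composition of the orthogonal projection onto a subspace of dimension at most $k$ with a norm on that subspace. Let $k(\eps,\delta)$ be the smallest $k$ such that every norm $f$, in every dimension, admits a $k$-junta norm $\nu$ with
\begin{equation}\label{eq:problem}
\P\left(1-\eps\le \frac{f(X)}{\nu(X)}\le 1+\eps\right)\ge 1-\delta .
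\end{equation}
For a general Lipschitz convex function $f$ we measure errors additively, in units of the Gaussian width
\begin{equation}\label{eq:width}
w=\E\max_{a\in T}\,\langle a,X\rangle ,
\end{equation}
where $T$ is the closed convex hull of the gradients of $f$. If $f$ is a norm, then $T$ is the dual unit ball and $w=\E f(X)$. Approximations of this kind arise in several settings:
\begin{itemize}
\item In convex and max-affine regression \cite{GPGR}, the target is a maximum of possibly very many affine functions. A junta theorem splits its estimation into finding a subspace and solving a regression problem whose dimension does not depend on $d$.
\item When learning a distance or a valuation, the natural guarantee is a relative error on most inputs, as in the model of Balcan and Harvey \cite{BH}. On the hypercube, junta theorems \cite{Friedgut,FV} are a standard route to learning algorithms, and \eqref{eq:problem} is a Gaussian counterpart.
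\item The supremum of a centered Gaussian process is a convex function of the underlying noise. Reducing it to few variables leads to agnostic learning and tolerant testing algorithms for intersections of halfspaces \cite{DNOS}.
\end{itemize}

De, Nadimpalli, O'Donnell and Servedio \cite{DNOS} introduced problem \eqref{eq:problem} with $\delta=\eps$, and proved that $k(\eps,\eps)\le\exp\exp(O(\eps^{-3}))$. Nadimpalli \cite[Theorem 3]{Nadimpalli} removed one exponential and obtained what is, to our knowledge, the best published bound,
\begin{equation}\label{eq:previous}
k(\eps,\eps)\le\exp\big(O(\eps^{-4}\ln(1/\eps))\big).
\end{equation}
Both works proceed by \emph{sparsification}: they replace $f$ by a maximum of few affine functions with slopes in $T$. For an $L^2$ error $\eps w$, the number of affine functions needed is $\exp(\Theta(\eps^{-2}))$ in the worst case \cite[Theorems 1 and 2]{Nadimpalli}, so this step cannot be improved.

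This leaves open the true order of $\ln k(\eps,\delta)$. There is reason to expect that counting affine pieces overestimates it. The Euclidean norm on $\R^d$, for instance, has relative fluctuations of order $d^{-1/2}$. They matter only when $d$ is at most of order $\eps^{-2}$, and then the norm is already a very small junta, however many pieces it takes to describe.

Our main result, stated in Theorems \ref{thm:norm} and \ref{thm:lower}, settles the question. For all sufficiently small $\eps$ and $\delta$,
\begin{equation}\label{eq:mainnorm}
\delta^{-c/\eps}\le k(\eps,\delta)\le\delta^{-C/\eps},
\end{equation}
where $c,C>0$ are universal constants. The same analysis applies to any Lipschitz convex function, with an explicit choice of features. Let $U$ be the \emph{active subspace} \cite{CDW} spanned by the $k$ leading eigenvectors of
\begin{equation}\label{eq:H}
H=\E\big[\nabla f(X)\nabla f(X)^\top\big],
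\end{equation}
and let $f_U$ be the conditional expectation of $f$ given the projection of $X$ onto $U$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:maintail}
\P\big(|f-f_U|>\eps w\big)\le Ck^{-c\eps}\qquad\text{for all }0<\eps\le1 .
\end{equation}
It also gives an $L^2$ error $\eps w$ with $\exp(O(1/\eps))$ features, below the threshold for sparsification. Theorem~\ref{thm:learning} shows that subspaces satisfying \eqref{eq:maintail} can be computed from data.

These results rest on a functional inequality, Theorem~\ref{thm:LSI}. It bounds the von Neumann entropy of the second moment matrix of a vector-valued map in terms of the Frobenius and nuclear norms of its Jacobian. We apply it to gradients. If $f$ depended appreciably on a very large number of individually negligible directions, its gradient along them would have large entropy. The inequality would then force the Hessian to have large nuclear norm. For a convex function the nuclear norm of the Hessian is the Laplacian, whose mean is at most $w$. To reach small failure probabilities we also need to control the tails of the Laplacian, which we do by passing to Moreau envelopes.

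\subsection{Notations}

We write $\gamma$ for the standard Gaussian measure and for its density, $X\sim\gamma$, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Expectations and probabilities of functions are taken under $\gamma$. The Euclidean, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive universal constants that may change from line to line. A function is \emph{regular} if it is smooth and it and all its derivatives grow at most polynomially. The Ornstein--Uhlenbeck semigroup is $P_tF(x)=\E F(e^{-t}x+\sqrt{1-e^{-2t}}X)$, with generator $\mcL F=\Delta F-\langle x,\nabla F\rangle$.

Given a subspace $U$ with orthogonal projector $\Pi_U$, we write $x=(u,y)\in U\times U^\perp$ and define
\[
F_U=\E[F(X)\mid\Pi_UX],\qquad \tau_F(U)=\max\big\{\E(\partial_vF)^2:\ v\in U^\perp,\ |v|\le1\big\}.
\]
Throughout, $f$ is convex, Lipschitz and not affine, and $T$, $w$, $H$ are as in \eqref{eq:width} and \eqref{eq:H}. Restricting the maximum in \eqref{eq:width} to two points shows that
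\begin{equation}\label{eq:diam}
\diam T\le\sqrt{2\pi}\,w,\qquad\text{and hence}\qquad\tr\Cov(\nabla f)\le\pi w^2 .
\end{equation}

\section{Dimension Reduction for Convex Functions}\label{sec:convex}

\subsection{Bounds using the Poincar\'e inequality}

The usual analysis of active subspaces \cite{CDW,ZCPM} applies the Gaussian Poincar\'e inequality to the discarded variables, with the retained ones held fixed. Together with Jensen's inequality, this gives the following.

\begin{proposition}[Subspace Poincar\'e inequality]\label{prop:poincare}
For any Lipschitz function $F$ and any subspaces $U\subseteq V$,
\begin{equation}\label{eq:poincare}
\|F_V-F_U\|_2^2\le\E|\Pi_{V\cap U^\perp}\nabla F|^2\le(\dim V-\dim U)\,\tau_F(U).
\end{equation}
\end{proposition}

With $V=\R^d$, the squared error on the active subspace is thus at most the sum of the trailing eigenvalues of $H$. This bound is not sharp when the spectrum is flat. For $f(x)=\max_i|x_i|$ we have $H=I_d/d$ and $w\asymp\sqrt{\ln d}$. For $k\le d/2$, the bound gives an error of order $w/\sqrt{\ln d}$, although the standard deviation of $f$ is only of order $w/\ln d$. We will therefore use \eqref{eq:poincare} only to compare subspaces whose dimensions differ by a controlled amount.

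\subsection{Improved bounds using a matrix logarithmic Sobolev inequality}

For a regular map $\phi:\R^d\to\R^n$ with second moment matrix $\rho=\E[\phi\phi^\top]$, define
\[
\Ent(\phi)=\E\big[|\phi|^2\ln|\phi|^2\big]-\tr(\rho\ln\rho),\qquad
\mcE(\phi)=\E\|\nabla\phi\|_F^2,\qquad
\mcN(\phi)=\E\big[|\phi|\,\|\nabla\phi\|_*\big].
\]
Up to normalization, the first quantity is the matrix entropy of $\phi\phi^\top$ in the sense of Chen and Tropp \cite{CT}. The next theorem is proved in Appendix~\ref{app:LSI}.

\begin{theorem}[Matrix logarithmic Sobolev inequality]\label{thm:LSI}
Every non-constant regular map $\phi:\R^d\to\R^n$ satisfies
\begin{equation}\label{eq:LSI}
\Ent(\phi)\le C\,\mcE(\phi)\ln\left(e+\frac{\mcN(\phi)}{\mcE(\phi)}\right)\le C\big(\mcE(\phi)+\mcN(\phi)\big).
\end{equation}
\end{theorem}

\begin{remark}
Gross's inequality \cite{Gross} implies $\Ent(\phi)\le2\mcE(\phi)+\E|\phi|^2\ln n$, and the matrix logarithmic Sobolev inequalities of Cheng and Hsieh \cite{CH} have a similar logarithmic defect in the dimension. Some correction to $\mcE(\phi)$ is necessary. For $\phi(x)=x/\sqrt d$ we have $\mcE(\phi)=1$, $\mcN(\phi)\le\sqrt d$ and $\Ent(\phi)\ge\ln d$, so the first inequality in \eqref{eq:LSI} is attained up to a constant.
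\end{remark}

\begin{remark}
If $\phi$ is a feature map with $|\phi|=1$, then $e^{\Ent(\phi)}$ is the effective rank of $\rho$. When the Jacobian has rank at most $r$ everywhere, $\mcN(\phi)^2\le r\mcE(\phi)$. Theorem~\ref{thm:LSI} then bounds the global effective rank of the features in terms of their local rank and their mean squared sensitivity alone.
\end{remark}

We apply Theorem~\ref{thm:LSI} to partially smoothed gradients in the discarded variables. This is in the spirit of Falik and Samorodnitsky \cite{FS}, who applied the scalar inequality to martingale increments on the hypercube. In the resulting bound, proved in Appendix~\ref{app:second}, only the \emph{largest} discarded eigenvalue appears.

\begin{proposition}\label{prop:second}
For a regular function $F$, let $J(F)=\|\nabla^2F\|_*+|\mcL F|$. If $F_U=0$, then for every $\ell\ge1$,
\begin{equation}\label{eq:second}
\|F\|_2\le\frac C\ell\,\|J(F)\|_2+e^{\ell/2}\,\tau_F(U)^{1/2}.
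\end{equation}
\end{proposition}

\subsection{Tail bounds using the Wills functional}

Proposition~\ref{prop:second} cannot be applied to $f$ directly, because the Hessian of a convex function may be a singular measure. We regularize $f$ at a scale determined by the \emph{Wills functional} of $T$,
\begin{equation}\label{eq:wills}
\mcW(T)=\int_{\R^d}\max_{a\in T}\gamma(z-a)\,\d z ,
\end{equation}
which is invariant under translations of $T$. It is related to the width by the following classical inequality.

\begin{proposition}[McMullen \cite{McMullen}; see also Vitale \cite{Vitale}]\label{prop:mcmullen}
A compact convex set $T$ of Gaussian width $w$ satisfies $\ln\mcW(sT)\le sw$ for all $s>0$.
\end{proposition}

The next theorem is the central estimate of the paper. Its proof is in Appendix~\ref{app:moments}.

\begin{theorem}\label{thm:moments}
There is a universal constant $C_0\ge1$ with the following property. Let $2\le p\le\ell$ and $s>0$ be such that $\ln\mcW(sT)\le p$. Then there is a subspace $U_0$ of dimension at most $e^{9\ell}$ such that every subspace $U\supseteq U_0$ satisfies
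\begin{equation}\label{eq:moments}
\|f-f_U\|_p\le C_0\,\frac{p^2}{s\,\ell}.
\end{equation}
\end{theorem}

By Proposition~\ref{prop:mcmullen} we may always take $s=p/w$, and the right-hand side becomes $C_0\,p\,w/\ell$. The subspace $U_0$ depends on $p$ and is not convenient to compute. However, it need only exist: Proposition~\ref{prop:poincare} transfers its guarantee to any subspace that discards no influential direction.

\begin{theorem}\label{thm:main}
Let $U$ be a subspace with $\tau_f(U)\le w^2/N$ for some $N\ge2$. Then
\begin{equation}\label{eq:main}
\P\big(|f-f_U|>\eps w\big)\le8N^{-c\eps}\quad\text{for all }0<\eps\le1,\qquad\text{and}\qquad\|f-f_U\|_2\le\frac{Cw}{\ln N}.
\end{equation}
\end{theorem}

\begin{proof}
Rescale so that $w=1$, and set $\ell=(\ln N)/18$ and $p=\eps\ell/(2eC_0)\le\ell$. We show that the probability is at most $8e^{-p}$. This is trivial if $p<2$. Otherwise, take $U_0$ from Theorem~\ref{thm:moments} with $s=p$ and let $V=U+U_0$. Markov's inequality gives
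\[
\P(|f-f_V|>\eps/2)\le\left(\frac{2C_0p}{\eps\ell}\right)^p=e^{-p}.
\]
By \eqref{eq:poincare}, $\|f_V-f_U\|_2^2\le e^{9\ell}/N=e^{-9\ell}$. Since $p\ge2$ implies $2/\eps\le\ell$, we obtain
\[
\P(|f_V-f_U|>\eps/2)\le\ell^2e^{-9\ell}\le e^{-p},
\]
which proves the first claim.

If $\ell\ge2$, the same decomposition with $p=s=2$ gives $\|f-f_U\|_2\le2C_0/\ell+e^{-9\ell/2}$. If $\ell<2$, then \eqref{eq:poincare} and \eqref{eq:diam} give $\|f-f_U\|_2^2\le\tr\Cov(\nabla f)+\tau_f(U)\le\pi+1$. The second claim follows in both cases.
\end{proof}

The matrix $H$ is a rank-one perturbation of $\Cov(\nabla f)$. By interlacing and \eqref{eq:diam}, its $(k+1)$-th largest eigenvalue is at most $\pi w^2/k$. The $k$-dimensional active subspace therefore satisfies the hypothesis with $N=k/\pi$ once $k\ge7$. This proves \eqref{eq:maintail}, which is trivial for smaller $k$.

\begin{remark}
For $U=\{0\}$, \eqref{eq:main} is a superconcentration inequality. Tail bounds of this form were obtained by Tikhomirov \cite{Tikhomirov} for $1$-unconditional norms in the $\ell$-position, and by Paouris and Valettas \cite{PV} for general norms after a suitable linear change of variables. In the junta problem no change of variables is available, and the discarded variables may interact arbitrarily with the retained ones.
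\end{remark}

\subsection{Application to convex regression: learning the subspace}

Theorem~\ref{thm:main} asks only for a polynomially small bound on $\tau_f(U)$, so no spectral gap is needed to estimate a good subspace. We consider two kinds of data. The second procedure below is the method of principal Hessian directions \cite{Li}; a related spectral method for convex concepts is due to Vempala \cite{Vempala}. The proof is in Appendix~\ref{app:learning}.

\begin{theorem}\label{thm:learning}
Let $k\ge2$ and let $X_1,X_2,\dots$ be independent samples from $\gamma$. Construct $U$ in either of the following ways.
\begin{enumerate}
\item Let $U$ be the span of $\nabla f(X_1),\dots,\nabla f(X_k)$.
\item Let $(X_i,Y_i)$ be i.i.d.\ with $\E[Y_i\mid X_i]=f(X_i)$ and $\E Y_i^4\le B^4$, and let $n\ge C(Bdk/w)^2$. Let $U$ be spanned by $\widehat m$ and the $k$ leading eigenvectors of $\widehat M$, where
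\[
\widehat m=\frac1n\sum_{i=1}^nY_iX_i,\qquad\widehat M=\frac1n\sum_{i=1}^nY_i\,(X_iX_i^\top-I_d).
\]
\end{enumerate}
Then, with probability at least $9/10$ over the data, $U$ satisfies \eqref{eq:maintail} and $\|f-f_U\|_2\le Cw/\ln k$.
\end{theorem}

\section{Dimension Reduction for Norms in Relative Error}

\subsection{Upper bound using the Santal\'o inequality}

An additive error $\eps w$ does not imply \eqref{eq:problem}, since a norm can be as small as $O(\delta w)$ with probability $\delta$. Using Theorem~\ref{thm:main} would therefore lose a factor $1/\delta$ in the exponent. We avoid this loss by bounding the Wills functional in terms of a lower quantile of $f$ instead of its mean.

\begin{proposition}[Functional Santal\'o inequality \cite{Ball,AKM}]\label{prop:santalo}
Let $\psi$ be an even convex function on $\R^d$ with $0<\int e^{-\psi}<\infty$, and let $\psi^*$ be its Legendre transform. Then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$.
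\end{proposition}

If $f$ is a norm and $\psi(x)=\frac12|x|^2+sf(x)$, then $\psi^*(z)=\frac12\mathrm{dist}(z,sT)^2$. Hence, for all $s,\eta>0$,
\begin{equation}\label{eq:santalo}
\mcW(sT)\le\frac1{\E e^{-sf}}\le\frac{e^{s\eta}}{\P(f\le\eta)}.
\end{equation}
Combining \eqref{eq:santalo} with Theorem~\ref{thm:moments} gives the upper bound in \eqref{eq:mainnorm}; see Appendix~\ref{app:norm}.

\begin{theorem}\label{thm:norm}
For every norm $f$ on $\R^d$ and all $\eps,\delta\in(0,\frac12)$, there is a $k$-junta norm $\nu$ satisfying \eqref{eq:problem} with $k\le\delta^{-C/\eps}$.
\end{theorem}

\subsection{A matching example: the maximum norm}

The maximum norm exceeds its median by a factor $1+\eps$ with probability about $d^{-\Theta(\eps)}$, and this event is nearly independent of every low-dimensional projection. This gives the lower bound in \eqref{eq:mainnorm}, even for approximations that are not norms. The details are in Appendix~\ref{app:lower}.

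\begin{theorem}\label{thm:lower}
Let $0<\eps,\delta\le c$, let $d=\lceil\delta^{-1/(40\eps)}\rceil$, and let $f(x)=\max_{i\le d}|x_i|$. Suppose that a measurable function $\nu$ of $\Pi_Ux$ satisfies either \eqref{eq:problem} or $\P(|f-\nu|>\eps w/2)\le\delta$. Then $\dim U\ge\delta^{-1/(80\eps)}$.
\end{theorem}

The second alternative shows that the exponent in \eqref{eq:maintail} is also optimal up to a constant. In the worst case over convex functions, no choice of features improves on the active subspace by more than a fixed power of its dimension. We have not optimized the constants. Our proofs use the Gaussian structure throughout, and we do not know whether \eqref{eq:mainnorm} extends to strongly log-concave inputs.

\appendix

\section{Derivation of Functional Inequalities}

\subsection{The matrix logarithmic Sobolev inequality}\label{app:LSI}

Let $\psi:\R^d\to\R^n$ be regular. Write it in an orthonormal eigenbasis of $\E[\psi\psi^\top]$, with eigenvalues $\lambda_j$. Components with $\lambda_j=0$ vanish identically and are omitted from all sums. Define
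\[
\mcB(\psi)=\sum_{i,j,l}\big(\E\,\partial_i(\psi_j\psi_l)\big)^2\,\Lambda(\lambda_j,\lambda_l),\qquad\Lambda(a,b)=\frac{\ln a-\ln b}{a-b},\qquad\Lambda(a,a)=\frac1a .
\]

\begin{lemma}\label{lem:local}
For every integer $q_0\ge0$ we have $\mcB(\psi)\le C(1+q_0)\,\mcE(\psi)+Ce^{-q_0/2}\mcN(\psi)$.
\end{lemma}

\begin{proof}
The functions $e_j=\psi_j/\sqrt{\lambda_j}$ are orthonormal in $L^2(\gamma)$. Set $c_{ijl}=\E[e_j\,\partial_i\psi_l]$. Then
\[
\E\,\partial_i(\psi_j\psi_l)=\sqrt{\lambda_j}\,c_{ijl}+\sqrt{\lambda_l}\,c_{ilj},
\]
and $\sum c_{ijl}^2\le\mcE(\psi)$ by Bessel's inequality. Since $\Lambda$ is symmetric and $a\Lambda(a,b)\le1+\ln_+(a/b)$,
\[
\mcB(\psi)\le4\sum_{i,j,l}c_{ijl}^2\big(1+\ln_+(\lambda_j/\lambda_l)\big).
\]
Assign to $j$ the level $\kappa(j)=\lfloor-\ln\lambda_j\rfloor$, so that $\lambda_j\le e^{-\kappa(j)}\le e\lambda_j$. Let $S_q$ be the sum of $c_{ijl}^2$ over all triples with $\kappa(l)-\kappa(j)=q$. For these triples $\ln(\lambda_j/\lambda_l)\le q+1$, and therefore
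\[
\mcB(\psi)\le4(2+q_0)\,\mcE(\psi)+4\sum_{q>q_0}(q-q_0)S_q .
\]
It remains to prove that
\begin{equation}\label{eq:Sq}
S_q\le e^{(1-q)/2}\big(\mcN(\psi)+\mcE(\psi)\big).
\end{equation}

For a level $a$ and a point $x$, define the function $K_{a,x}=\sum_{\kappa(j)=a}e_j(x)\,e_j$. Define the matrix $A(x)$ by
\[
A(x)_{li}=\sum_{j:\,\kappa(j)=\kappa(l)-q}c_{ijl}\,e_j(x)=\int K_{\kappa(l)-q,x}\,\partial_i\psi_l\,\d\gamma ,
\]
so that $S_q=\E\langle\nabla\psi(X),A(X)\rangle$. For a unit vector $v$, the adjoint of $\partial_v$ in $L^2(\gamma)$ is $\partial_v^*K=\langle v,\cdot\rangle K-\partial_vK$. The relation $\partial_v\partial_v^*-\partial_v^*\partial_v=1$ gives $\|\partial_v^*K\|_2^2=\|K\|_2^2+\|\partial_vK\|_2^2$. Now
\[
(A(x)v)_l=\sqrt{\lambda_l}\int e_l\;\partial_v^*K_{\kappa(l)-q,x}\,\d\gamma ,
\]
and Bessel's inequality, applied within each level, yields
\begin{equation}\label{eq:Av}
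|A(x)v|^2\le e^{-q}\sum_ae^{-a}\big(\|K_{a,x}\|_2^2+\|\partial_vK_{a,x}\|_2^2\big).
\end{equation}
Let $\Gamma(x)=\sum_ae^{-a}\|\nabla K_{a,x}\|_2^2$. By orthonormality of the $e_j$,
\begin{gather*}
\sum_ae^{-a}\|K_{a,x}\|_2^2=\sum_je^{-\kappa(j)}e_j(x)^2\le e|\psi(x)|^2,\\
\E\,\Gamma(X)=\sum_je^{-\kappa(j)}\|\nabla e_j\|_2^2\le e\,\mcE(\psi).
\end{gather*}
Let $\sigma_r$ be the singular values of $\nabla\psi(x)$, with orthonormal right singular vectors $v_r$. By \eqref{eq:Av} and the Cauchy--Schwarz inequality in $r$,
\begin{align*}
\langle\nabla\psi(x),A(x)\rangle&\le\sum_r\sigma_r|A(x)v_r|\\
&\le e^{-q/2}\Big(\sqrt e\,|\psi(x)|\,\|\nabla\psi(x)\|_*+\|\nabla\psi(x)\|_F\,\Gamma(x)^{1/2}\Big).
\end{align*}
Taking expectations and applying Cauchy--Schwarz to the last term proves \eqref{eq:Sq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LSI}]
We follow the martingale proof of the scalar inequality \cite{CHL}. Let $(B_t)$ be a standard Brownian motion in $\R^d$, and set
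\[
\psi_t(z)=\phi(B_t+\sqrt{1-t}\,z),\qquad\rho_t=\int\psi_t\psi_t^\top\d\gamma .
\]
Then $\rho_t$ is a martingale with $\rho_0=\rho$ and $\rho_1=\phi(B_1)\phi(B_1)^\top$, and
\[
\d\rho_t=\frac1{\sqrt{1-t}}\sum_i\Big(\int\partial_i(\psi_t\psi_t^\top)\,\d\gamma\Big)\d B_t^i .
\]
For $\theta>0$ let $\Phi_\theta(A)=\tr\big((A+\theta I)\ln(A+\theta I)\big)$. In an eigenbasis of $A\succeq0$, the second derivative of $\Phi_\theta$ at $A$ in a symmetric direction $Z$ equals $\sum_{j,l}Z_{jl}^2\,\Lambda(\lambda_j+\theta,\lambda_l+\theta)$; see \cite[Chapter V]{Bhatia}. The function $\Lambda$ decreases in each argument, so It\^o's formula gives
\[
\E\,\Phi_\theta(\rho_1)-\Phi_\theta(\rho_0)\le\frac12\int_0^1\frac{\E\,\mcB(\psi_t)}{1-t}\,\d t .
\]
The stochastic integral has mean zero because $\phi$ is regular. As $\theta\to0$, the left-hand side tends to $\Ent(\phi)$. Moreover $\E\,\mcE(\psi_t)=(1-t)\mcE(\phi)$ and $\E\,\mcN(\psi_t)=\sqrt{1-t}\,\mcN(\phi)$. Lemma~\ref{lem:local} therefore gives
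\[
\Ent(\phi)\le C(1+q_0)\,\mcE(\phi)+Ce^{-q_0/2}\mcN(\phi),
\]
and we choose $q_0=\lceil2\ln(1+\mcN(\phi)/\mcE(\phi))\rceil$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:second}}\label{app:second}

Write $\tau=\tau_F(U)$. We may assume $\tau>0$, since otherwise $F=F_U=0$. Let $Q_t$ be the Ornstein--Uhlenbeck semigroup acting on $y$ only. For every regular $G$, differentiating $\|Q_tG\|_2^2$ gives
\begin{equation}\label{eq:varid}
2\int_0^\infty\E|\nabla_yQ_tG|^2\,\d t=\|G-G_U\|_2^2\le\|G\|_2^2 .
\end{equation}
Let $\phi_t=\nabla_yQ_tF=e^{-t}Q_t\nabla_yF$ and $m_t=\E|\phi_t|^2$, so that $2\int_0^\infty m_t\,\d t=\|F\|_2^2$. By Jensen's inequality, $\E[\phi_t\phi_t^\top]\preceq e^{-2t}\tau I$ and $\E[|\phi_t|^2\ln|\phi_t|^2]\ge m_t\ln m_t$. Using also $x\ln x\ge\ell x-e^{\ell}$ for $x\ge0$, we get
\begin{equation}\label{eq:entlower}
\Ent(\phi_t)\ge m_t\ln\frac{m_t}{e^{-2t}\tau}\ge\ell\,m_t-e^{\ell-2t}\tau .
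\end{equation}

The $i$-th column of $\nabla\phi_t$ is $\nabla_yQ_t\partial_iF$ for a coordinate in $U$, and $e^{-t}$ times this vector for a coordinate in $U^\perp$. By \eqref{eq:varid} applied to each $\partial_iF$,
\[
2\int_0^\infty\mcE(\phi_t)\,\d t\le\E|\nabla F|^2=-\E[F\mcL F]\le\|F\|_2\|J(F)\|_2 .
\]
The same description shows that $\nabla\phi_t$ is obtained from $e^{-t}Q_t\nabla^2F$ by multiplying on both sides by contractions. Thus $\|\nabla\phi_t\|_*\le e^{-t}Q_t\|\nabla^2F\|_*$, and Cauchy--Schwarz gives
\[
2\int_0^\infty\mcN(\phi_t)\,\d t\le2\|J(F)\|_2\int_0^\infty e^{-t}\sqrt{m_t}\,\d t\le\|F\|_2\|J(F)\|_2 .
\]
By Theorem~\ref{thm:LSI}, $\Ent(\phi_t)\le C(\mcE(\phi_t)+\mcN(\phi_t))$; for a constant map both sides vanish. Integrating \eqref{eq:entlower} over $t$ now yields
\[
\ell\,\|F\|_2^2\le C\|F\|_2\|J(F)\|_2+e^\ell\tau .
\]
Since $x^2\le ax+b$ implies $x\le a+\sqrt b$, this proves \eqref{eq:second}. \qed

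\section{Auxiliary Estimates for Smooth Convex Functions}

In this appendix $p\ge2$, the compact convex set $T$ satisfies $\ln\mcW(T)\le p$, and $g$ is a convex function whose gradient is $1$-Lipschitz and takes values in a translate of $T$. For $b\in\R^d$, the substitution $z=x+b$ in \eqref{eq:wills} gives the representation of Vitale \cite{Vitale},
\begin{equation}\label{eq:Xi}
\E e^{\Xi_b}=\mcW(T)\le e^p,\qquad\text{where}\quad\Xi_b(x)=\max_{a\in T}\Big(\langle a-b,x\rangle-\tfrac12|a-b|^2\Big).
\end{equation}
The functions $e^tP_tg$ are regular and satisfy the same assumptions as $g$. Their gradients $P_t\nabla g$ have the same mean as $\nabla g$ and no larger covariance. As $t\to0$, these functions and their gradients converge to $g$ and $\nabla g$ in every $L^q(\gamma)$. We may therefore assume in both proofs below that $g$ is regular.

\begin{lemma}\label{lem:smoothbounds}
We have $\tr\Cov(\nabla g)\le2p$. If $g$ is regular and $\E\nabla g=0$, then for $1\le q\le12p$,
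\[
\|\Delta g\|_q+\|\mcL g\|_q+\|\nabla g\|_{2q}^2+\|g-\E g\|_q\le Cp .
\]
\end{lemma}

\begin{proof}
After subtracting a linear function and translating $T$, we may assume that $\E\nabla g=0$ and $\nabla g\in T$. Then $0\in T$ and $\Xi_0\ge0$. We will use that $Y\ge0$ and $\E e^Y\le e^p$ imply $\P(Y>p+t)\le e^{-t}$, and hence $\|Y\|_q\le p+q$.

The eigenvalues of $\nabla^2g$ lie in $[0,1]$, where $2^\lambda\le1+\lambda$. As in Eldan and Ledoux \cite{EL}, the change of variables $z=x+\nabla g(x)$ gives
\[
\E\,2^{\Delta g}\le\int\det(I+\nabla^2g(x))\,\gamma(x)\,\d x\le\mcW(T)\le e^p .
\]
Thus $\|\Delta g\|_q\le Cp$ and $\E\Delta g\le2p$. By the Poincar\'e inequality,
\[
\E|\nabla g|^2\le\E\|\nabla^2g\|_F^2\le\E\Delta g\le2p .
\]
Since $|\nabla g|$ is $1$-Lipschitz, Gaussian concentration gives $\|\nabla g\|_{2q}\le C\sqrt p$. The Maurey--Pisier inequality $\|g-\E g\|_q\le C\sqrt q\,\|\nabla g\|_q$ \cite{Pisier} then bounds $\|g-\E g\|_q$. Finally,
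\[
|\langle x,\nabla g(x)\rangle|\le\tfrac12|\nabla g(x)|^2+\Xi_0(x)+\Xi_0(-x),
\]
and \eqref{eq:Xi} gives $\|\Xi_0\|_q\le Cp$. This bounds $\|\mcL g\|_q$.
\end{proof}

In the next lemma, norms are taken under the standard Gaussian measure on $U\times U^\perp\times U^\perp$.

\begin{lemma}\label{lem:smooth}
Let $\ell\ge1$, and suppose that $\E\nabla g\in U$ and $\tau_g(U)\le e^{-6\ell}$. Then the function $h(u,y,y')=g(u,y)-g(u,y')$ satisfies $\|h\|_{2p}\le Cp^2/\ell$.
\end{lemma}

\begin{proof}
Subtracting $\langle\E\nabla g,\cdot\rangle$ from $g$ changes neither $h$ nor $\tau_g(U)$, so assume $\E\nabla g=0$. Let $m$ be an odd integer in $[p+1,p+3]$, so that $3\le m\le3p$. By convexity, $\|\nabla^2h\|_*\le\Delta g(u,y)+\Delta g(u,y')$. Also $\mcL h=\mcL g(u,y)-\mcL g(u,y')$. Lemma~\ref{lem:smoothbounds} therefore gives
\begin{equation}\label{eq:crude}
\|J(h)\|_{4m}+\|h\|_{4m}+\|\nabla h\|_{4m}\le Cp .
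\end{equation}
The function $F=h^m$ changes sign when $y$ and $y'$ are exchanged, so $F_U=0$. We bound the two terms in \eqref{eq:second} for this $F$.

By the chain rule, $J(F)\le m|h|^{m-1}J(h)+2m(m-1)G$, where $G=|h|^{m-2}|\nabla h|^2$. Gaussian integration by parts gives
\begin{align*}
(2m-3)\,\E G^2&=\E\big\langle\nabla(h^{2m-3}),|\nabla h|^2\nabla h\big\rangle\\
&=-\E\Big[h^{2m-3}\big(|\nabla h|^2\mcL h+2\langle\nabla h,\nabla^2h\,\nabla h\rangle\big)\Big]\le2\,\E\big[G\,|h|^{m-1}J(h)\big].
\end{align*}
Hence $\|G\|_2\le\frac2{2m-3}\|h^{m-1}J(h)\|_2$. By H\"older's inequality and \eqref{eq:crude},
\[
\|J(F)\|_2\le5m\,\|h^{m-1}J(h)\|_2\le Cp^2\,\|h\|_{2m}^{m-1}.
\]
Next, a unit vector $v$ in the variables $(y,y')$ satisfies $\|\partial_vh\|_2\le\sqrt2\,e^{-3\ell}$. Again by H\"older's inequality and \eqref{eq:crude},
\[
\E(\partial_vF)^2\le m^2\,\|\partial_vh\|_2\,\big\|h^{2m-2}|\nabla h|\big\|_2\le(Cp)^{2m}e^{-3\ell}.
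\]
Proposition~\ref{prop:second} now reads
\[
\|h\|_{2m}^m\le\frac{Cp^2}\ell\,\|h\|_{2m}^{m-1}+(Cp)^me^{-\ell}.
\]
One of the two terms on the right is at least half of the left-hand side. So either $\|h\|_{2m}\le Cp^2/\ell$ or $\|h\|_{2m}\le Cp\,e^{-\ell/m}\le Cpm/\ell$. Since $p\le m\le3p$, the lemma follows.
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

Replacing $f$ by $sf$, we may assume that $s=1$.

\paragraph{A net of gradients.} Let $R^2=17p$, and suppose that $b_1,\dots,b_n\in T$ are at mutual distances greater than $R$. The point $b_i+X$ leaves the Voronoi cell of $b_i$ with probability at most $ne^{-R^2/8}$. Splitting the integral \eqref{eq:wills} over these cells gives $\mcW(T)\ge n(1-ne^{-R^2/8})$. For $n=\lfloor4e^p\rfloor$ this is at least $n/2>e^p$, a contradiction. A maximal separated set $S\subseteq T$ therefore has at most $4e^p$ points, and every point of $T$ is within distance $R$ of $S$.

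\paragraph{The subspace.} For $b\in S$, let $f_b=f-\langle b,\cdot\rangle$ and consider its Moreau envelope
\[
g_b(z)=\min_x\Big(f_b(x)+\tfrac12|z-x|^2\Big).
\]
We use the following standard facts \cite{Moreau}. The minimizer $\mathrm{prox}_b(z)$ is a $1$-Lipschitz function of $z$. The function $g_b$ is convex, and its gradient is $1$-Lipschitz and takes values in $T-b$. If $f$ is differentiable at $x$, then $\mathrm{prox}_b(x+\nabla f_b(x))=x$.

Let $U_0$ be spanned, over all $b\in S$, by the vectors $b$ and $\E\nabla g_b$ and by the eigenvectors of $\Cov(\nabla g_b)$ with eigenvalue greater than $e^{-6\ell}$. By Lemma~\ref{lem:smoothbounds} and $2\le p\le\ell$,
\[
\dim U_0\le4e^p\,(2+2p\,e^{6\ell})\le e^{9\ell}.
\]
Fix $U\supseteq U_0$ and let $h_b(u,y,y')=g_b(u,y)-g_b(u,y')$. Lemma~\ref{lem:smooth} applies to each $g_b$, so
\begin{equation}\label{eq:hb}
\|h_b\|_{2p}\le Cp^2/\ell\qquad\text{for all }b\in S .
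\end{equation}

\paragraph{Comparison with the envelopes.} Let $h(u,y,y')=f(u,y)-f(u,y')$. At a point $x=(u,y)$ where $f$ is differentiable, write $v=\nabla f(x)-b$ and $\Theta_b(x)=x+v$. Then
\[
g_b(x+v)=f_b(u,y)+\tfrac12|v|^2,\qquad g_b(u+\Pi_Uv,y')\le f_b(u,y')+\tfrac12|v|^2 .
\]
Subtracting, and using $b\in U$, we obtain the one-sided bound
\begin{equation}\label{eq:comparison}
h(x,y')\le h_b(\Theta_b(x),y').
\end{equation}

\paragraph{Change of measure.} The preimage of a set $A$ under $\Theta_b$ is contained in $\mathrm{prox}_b(A)$, whose Lebesgue measure is at most that of $A$. Thus $\int\Psi(\Theta_b(x))\,\d x\le\int\Psi(z)\,\d z$ for every measurable $\Psi\ge0$. On the set $E_b=\{x:|\nabla f(x)-b|\le R\}$ we have
\[
\gamma(x)=\gamma(x+v)\,e^{\langle v,x\rangle+|v|^2/2}\le\gamma(\Theta_b(x))\,e^{\Xi_b(x)+R^2}.
\]
These two facts give $\E[\mathbf 1_{E_b}\,e^{-\Xi_b}\,(\Psi\circ\Theta_b)^2]\le e^{R^2}\|\Psi\|_2^2$. By Cauchy--Schwarz and \eqref{eq:Xi},
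\begin{equation}\label{eq:change}
\E[\mathbf 1_{E_b}\,\Psi\circ\Theta_b]\le e^{(R^2+p)/2}\|\Psi\|_2=e^{9p}\|\Psi\|_2 .
\end{equation}
Apply this to $\Psi(z)=\int|h_b(z,y')|^p\,\d\gamma(y')$, for which $\|\Psi\|_2\le\|h_b\|_{2p}^p$. The sets $E_b$ cover almost all of $\R^d$, and the law of $h$ is symmetric. By \eqref{eq:comparison}, \eqref{eq:change} and \eqref{eq:hb},
\[
\E|h|^p=2\,\E h_+^p\le2\sum_{b\in S}e^{9p}\,\|h_b\|_{2p}^p\le8e^{10p}\,(Cp^2/\ell)^p .
\]
Finally, $\|f-f_U\|_p\le\|h\|_p$ by Jensen's inequality in $y'$. \qed

\subsection{Proof of Theorem~\ref{thm:learning}}\label{app:learning}

We show in both cases that $\tau_f(U)\le Cw^2/\sqrt k$ with probability at least $9/10$. For large $k$, the conclusion then follows from Theorem~\ref{thm:main}. For bounded $k$, the tail bound is trivial and the $L^2$ bound follows from \eqref{eq:poincare} and \eqref{eq:diam}.

\paragraph{Gradient samples.} Condition on $X_1$ and let $D(x)=\nabla f(x)-\nabla f(X_1)$, so that $|D|^2\le2\pi w^2$. If $v\perp U$, then $\partial_vf=\langle v,D\rangle$ and $\langle v,D(X_i)\rangle=0$ for all $i\le k$. Hence
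\[
\tau_f(U)\le\Big\|\E[DD^\top]-\frac1{k-1}\sum_{i=2}^kD(X_i)D(X_i)^\top\Big\|_F .
\]
The right-hand side has second moment at most $(2\pi w^2)^2/(k-1)$, and Markov's inequality gives the claim.

\paragraph{Noisy labels.} Let $m=\E[f(X)X]=\E\nabla f$ and $M=\E[f(X)(XX^\top-I_d)]$. We first show that $M\succeq0$, that $\tr M\le w$, and that every unit vector $v$ satisfies
\begin{equation}\label{eq:phd}
\Var(\partial_vf)\le Cw^{3/2}\,(v^\top Mv)^{1/2}.
\end{equation}
Approximating $f$ by $e^tP_tf$, we may assume that $f$ is regular. Let $A=\nabla^2f\succeq0$. Integration by parts gives $M=\E A$ and $\tr M=\E\langle X,\nabla f\rangle\le w$. It also shows that the operator norm of $P_tA$ is at most $\diam T/\sqrt{1-e^{-2t}}$ everywhere. Therefore
\[
\Var(\partial_vf)=\int_0^\infty e^{-t}\,\E\langle Av,(P_tA)v\rangle\,\d t\le\frac\pi2\,\diam T\cdot\E|Av| .
\]
Since $|Av|^2\le\tr A\cdot v^\top Av$, we have $\E|Av|\le(w\,v^\top Mv)^{1/2}$. With \eqref{eq:diam}, this proves \eqref{eq:phd}.

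The estimators $\widehat m$ and $\widehat M$ are unbiased, and $\E|\widehat m-m|^2+\E\|\widehat M-M\|_F^2\le CB^2d^2/n$. So with probability at least $9/10$ both errors are at most $w/k$. The $(k+1)$-th largest eigenvalue of $M$ is at most $w/k$. By Weyl's inequality, every unit vector $v\perp U$ then satisfies $v^\top Mv\le3w/k$, and also $|\langle v,m\rangle|\le w/k$. By \eqref{eq:phd}, $\E(\partial_vf)^2\le Cw^2/\sqrt k$. \qed

\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

The law of $f(X)$ has no atoms, so we can choose $\eta>0$ with $\P(f\le\eta)=\delta/3$. Set
\[
q=\ln(3/\delta),\qquad p=2q,\qquad s=q/\eta,\qquad\ell=12eC_0\,q/\eps .
\]
Then $2\le p\le\ell$, and $\ln\mcW(sT)\le p$ by \eqref{eq:santalo}. Theorem~\ref{thm:moments} provides a subspace $U$ of dimension at most $e^{9\ell}$ with $\|f-f_U\|_p\le\eps\eta/(3e)$. By Markov's inequality, $\P(|f-f_U|>\eps\eta/3)\le e^{-p}\le\delta/3$. Hence
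\begin{equation}\label{eq:relative}
\P\big(|f_U/f-1|\le\eps/3\big)\ge1-2\delta/3 .
\end{equation}

It remains to replace $f_U$ by a norm. Let $n=\lceil Cq/\eps^2\rceil$, and note that $e^{9\ell}+n\le\delta^{-C/\eps}$. If $\dim U^\perp<n$, we take $\nu=f$. Otherwise, choose an $n$-dimensional subspace $Z\subseteq U^\perp$ and define
\[
\Phi(u,t)=\int f(u,ty)\,\d\gamma(y),\qquad r(x)=\frac{|\Pi_Zx|}{\sqrt n},\qquad\nu(x)=\Phi(\Pi_Ux,r(x)).
\]
The function $\Phi$ is a norm on $U\times\R$, and it is even in $u$ and in $t$ separately. In particular it is nondecreasing in $t\ge0$, so $\nu$ is a junta norm on $U\oplus Z$. Evenness in $u$ gives $\Phi(0,1)\le\Phi(u,1)=f_U$, and therefore
\[
|\nu-f_U|\le|r-1|\,\Phi(0,1)\le|r-1|\,f_U .
\]
By Gaussian concentration, $|r-1|\le\eps/10$ with probability at least $1-\delta/3$. Together with \eqref{eq:relative}, this gives $|\nu/f-1|\le\eps/2$ with probability at least $1-\delta$, which implies \eqref{eq:problem}. \qed

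\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $t$ be the median of $f$, let $\xi$ be a standard normal variable, and write $G(x)=\P(|\xi|>x)$. Then $t\ge\frac23$ and $w\le t+1\le\frac52t$. Moreover $\frac1{2d}\le1-2^{-1/d}=G(t)\le e^{-t^2/2}$, so $t^2\le2\ln(2d)$.

Let $\lambda=1+6\eps$, so that $\lambda^2-1\le18\eps$. A change of variables, Jensen's inequality, and the bound $\E[\xi^2\mid|\xi|>t]\le t^2+2$ give
\[
G(\lambda t)=\lambda\,\E\big[e^{-(\lambda^2-1)\xi^2/2}\,\mathbf 1_{|\xi|>t}\big]\ge G(t)\,e^{-9\eps(t^2+2)}\ge\frac{(2ed)^{-18\eps}}{2d}.
\]
Since $d\le2\delta^{-1/(40\eps)}$, for small enough $\eps$ and $\delta$ we obtain
\[
\P(f>\lambda t)\ge1-e^{-dG(\lambda t)}\ge\tfrac14(2ed)^{-18\eps}\ge\tfrac18\sqrt\delta\ge4\delta .
\]

Define two functions of $f$ with values in $[0,1]$. The function $\alpha$ is $0$ for $f\le(1+5\eps)t$ and $1$ for $f\ge\lambda t$. The function $\beta$ is $1$ for $f\le t$ and $0$ for $f\ge(1+\eps)t$. Both are linear in between. Both have mean at least $4\delta$ and slope at most $2/\eps$ in absolute value. Let $k=\dim U$. Since $H=I_d/d$, Proposition~\ref{prop:poincare} applied to the pair $\{0\}\subseteq U$ gives
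\[
\max\{\Var(\alpha_U),\Var(\beta_U)\}\le\frac4{\eps^2}\,\E|\Pi_U\nabla f|^2=\frac{4k}{\eps^2d}.
\]

A single value of $\nu$ cannot approximate, in either sense of the theorem, both a value $f\le(1+\eps)t$ and a value $f\ge(1+5\eps)t$. Indeed, $\frac{1+5\eps}{1+\eps}>\frac{1+\eps}{1-\eps}$ and $4\eps t>\eps w$. Conditionally on $\Pi_UX$, the approximation therefore fails with probability at least $\min(\alpha_U,\beta_U)$. It follows that
\[
\delta\ge\E\min(\alpha_U,\beta_U)\ge4\delta-\frac4\eps\sqrt{\frac kd}.
\]
Hence $k\ge\eps^2\delta^2d/2$, which is at least $\delta^{-1/(80\eps)}$ when $\eps$ and $\delta$ are small enough. \qed

\end{document}
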